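# A Short Proof of Finite Termination for the Sun–Huang Smoothing Newton Algorithm for the LCP with a Sufficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Huang proposed a smoothing Newton algorithm with a projection test for the linear complementarity problem (LCP). We give a short proof of their main theorem. If the matrix is sufficient and the LCP is solvable, then the iterates are bounded. If the solution set is not $\{0\}$, the algorithm stops after finitely many iterations at a solution, which is maximally complementary when the testing parameter is small enough. When the solution set is $\{0\}$, the algorithm as originally stated never stops; deleting one clause of the test removes this exception. Starting from the $P_*$ property of sufficient matrices, the proof rests on one algebraic identity and one projection. It uses no error bound for the LCP.

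**Keywords** Linear complementarity problem, sufficient matrix, smoothing Newton method, maximal complementarity, finite termination.

**AMS subject classifications** 90C33, 65K10.

## 1 Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, and put
$$\mathcal F:=\{(x,s)\in\mathbb R^{2n}: s=Mx+q\},\qquad \mathcal S:=\{(x,s)\in\mathcal F:\ x\ge0,\ s\ge 0,\ x^Ts=0\}.$$
The linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a point of $\mathcal S$. A solution is *maximally complementary* if no solution has more positive components.

We call $M$ *column sufficient* if the products $d_i(Md)_i$, $i=1,\dots,n$, all vanish whenever none of them is positive. It is *sufficient* if both $M$ and $M^T$ are column sufficient. By a theorem of Väliaho [11], every sufficient matrix belongs to the class $P_*$ of [5]: for some $\kappa\ge0$,
$$(1+4\kappa)\sum_{i:\,d_i(Md)_i>0}d_i(Md)_i+\sum_{i:\,d_i(Md)_i<0}d_i(Md)_i\ \ge\ 0,\qquad\forall d\in\mathbb R^n. \tag{1.1}$$
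E.-Nagy and Végh [1] recently gave a simple proof of this theorem. With $K:=(1+4\kappa)n$, it follows at once from (1.1) that, for all $d\in\mathbb R^n$ and $t\ge0$,
$$\max_i d_i(Md)_i\le t\quad\Longrightarrow\quad \min_i d_i(Md)_i\ge -Kt. \tag{1.2}$$
This max–min form of the $P_*$ property is known; compare [13].

Smoothing algorithms apply Newton's method to a smooth approximation of the LCP while driving a parameter $\mu$ to zero. Their analysis often requires $\mathcal S$ to be bounded, and finite termination often requires nonsingularity or strict complementarity as well. Sun and Huang [10] designed an algorithm that needs only the following.

**Assumption 1.1** *The matrix $M$ is sufficient and $\mathcal S\neq\emptyset$.*

Their proof, the only one we know, starts from (1.1) and has five stages:

1. Boundedness is proved by contradiction, through a long estimate and a comparison of the growth rates of the coordinates.
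2. A further estimate shows that accumulation points are maximally complementary.
3. Robinson's theorem on polyhedral multifunctions [9] bounds the distance from the iterates to $\mathcal S$.
4. Projection onto $\mathcal S$ identifies the positive components.
5. A second projection, the one computed by the algorithm, is shown to be a solution.

Nonsingularity of the Jacobian and global convergence are referred to arguments in [3].

We replace stages 1 and 2 by a single identity (Lemma 4.1). We dispense with stages 3 and 4, because the projection of stage 5 can itself be used to identify the positive components (Lemma 4.3). Apart from (1.1), we use only calculus and linear algebra. Under Assumption 1.1 we obtain the following results.

- The algorithm is well defined and its iterates are bounded.
- If $\mathcal S\ne\{0\}$, it stops at a solution after finitely many iterations. This solution is maximally complementary if the testing parameter $\eta$ is small enough, or if the stopping index is large enough.

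The condition $\mathcal S\neq\{0\}$ is missing from [10, Theorem 4.10], but that statement is false without it. We show that the condition can be dropped once one clause is deleted from the algorithm.

Several ingredients come from earlier work. The shifted point (2.1), the neighborhood $\Omega$, its invariance, and the idea of comparing the shifted point with a solution are from [10]. The line search argument is standard. Zhao and Li [14, 15] used regularization to obtain boundedness for solvable $P_*$ problems. Bounding a nearly central point from below by a multiple of any solution is a familiar interior-point argument; see Güler and Ye [2] and, for $P_*$ matrices, Illés, Peng, Roos, and Terlaky [4] and Ma, Végh, and Vladu [6, Lemma 8.2]. Termination by projection goes back to Ye [12] and Mehrotra and Ye [7], and a rounding procedure for $P_*$ problems is given in [4]. The role of the scale $\sqrt\mu$ in degenerate problems is also well known [4, 8].

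Section 2 describes the smoothing equation and Section 3 the algorithm. Section 4 proves the main theorem, and Section 5 comments on its hypotheses.

All norms and projections are Euclidean. We write $w=(x,s)\in\mathbb R^{2n}$ and $z=(\mu,w)$, so that $w_i=x_i$ and $w_{n+i}=s_i$. The index $i$ runs over $1,\dots,n$ and the index $j$ over $1,\dots,2n$. A set $\mathcal P\subseteq\{1,\dots,2n\}$ is *complementary* if it contains no pair $\{i,n+i\}$. We put
$$\mathcal F(\mathcal P):=\{w\in\mathcal F: w_j=0\ \text{ for all } j\notin\mathcal P\},\qquad \mathcal J:=\{j: w^*_j>0\ \text{ for some } w^*\in\mathcal S\}.$$
The support of every solution lies in $\mathcal J$. Hence a solution with support $\mathcal J$ is maximally complementary.

## 2 The Smoothing Equation and Its Properties

For $\mu>0$, the functions used in [10] are
$$\phi(\mu,a,b):=(1+\mu)(a+b)-\sqrt{(1-\mu)^2(a-b)^2+4\mu},\qquad H(z):=\begin{bmatrix}\mu\\ s-Mx-q\\ \Phi(z)\end{bmatrix},$$
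where $\Phi_i(z):=\phi(\mu,x_i,s_i)$. They are infinitely differentiable on the half-space $\{\mu>0\}$. To each $z$ in this half-space we attach the *shifted point* $\hat w=(\hat x,\hat s)$ given by
$$g:=\frac{\Phi(z)}{2\mu},\qquad \hat x:=x+\mu(s-g),\qquad \hat s:=s+\mu(x-g). \tag{2.1}$$

**Proposition 2.1** *Let $M$ be sufficient and $\mu>0$. Then*

*(i) $\hat w>0$ and $\hat x_i\hat s_i=\mu$ for all $i$;*

*(ii) the Jacobian $H'(z)$ is nonsingular.*

**Proof.** (i) By (2.1), $\hat x_i-\hat s_i=(1-\mu)(x_i-s_i)$ and
$$\hat x_i+\hat s_i=\sqrt{(\hat x_i-\hat s_i)^2+4\mu}.$$
Squaring gives $\hat x_i\hat s_i=\mu$. Both factors are positive because their sum is positive.

(ii) The partial derivatives $\phi_a$ and $\phi_b$ are at least $1+\mu-|1-\mu|>0$. A vector in the kernel of $H'(z)$ has the form $(0,d,Md)$ with $\phi_a d_i+\phi_b(Md)_i=0$, the derivatives being taken at $(\mu,x_i,s_i)$. Thus $d_i(Md)_i=-(\phi_a/\phi_b)d_i^2\le0$ for all $i$, and column sufficiency gives $d=0$. □

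## 3 The Algorithm of Sun and Huang

Let $e^0:=(1,0,\dots,0)\in\mathbb R^{1+2n}$ and $\mathcal J(z):=\{j: w_j>\mu^{1/3}\}$.

**Algorithm 3.1** *(Sun and Huang [10])*

**Step 1** Fix $\eta,\delta,\sigma\in(0,1)$, $\mu_0>0$ and $x^0\in\mathbb R^n$. Let $z^0:=(\mu_0,x^0,Mx^0+q)$, take $\beta>1$ with $\|H(z^0)\|\le\beta\mu_0$, and put $k:=0$.

**Step 2** Go to Step 3 unless all of the following hold:

- (a) $\mu_k\le\eta$;
- (b) $\mathcal J(z^k)$ is complementary and $\mathcal F(\mathcal J(z^k))\ne\emptyset$;
- (c) $\mathcal J(z^k)\neq\emptyset$.

Let $\tilde w$ be the projection of $w^k$ onto $\mathcal F(\mathcal J(z^k))$. If $\tilde w_j>0$ for all $j\in\mathcal J(z^k)$, stop and return $\tilde w$.

**Step 3** Find $\Delta z^k$ from
$$H(z^k)+H'(z^k)\Delta z^k=\beta^{-1}\|H(z^k)\|e^0. \tag{3.1}$$

**Step 4** With $\gamma:=1-1/\beta$, let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which
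$$\|H(z^k+\lambda\Delta z^k)\|\le(1-\sigma\gamma\lambda)\|H(z^k)\|. \tag{3.2}$$

**Step 5** Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 2.

**Remark 3.2**

(i) A returned point lies in $\mathcal F$, is nonnegative, and has complementary support. It is therefore a solution.

(ii) Step 2 is the test of [10] in the variable $w$. When $\mathcal J(z^k)$ is complementary, it equals $\mathcal B^k\cup(n+\mathcal N^k)$ in the notation of that paper, and $\tilde w$ solves its subproblem (3.9). We count an infeasible subproblem as a failed test. We omit the additional stopping test $H(z^k)=0$, which is never met because $\mu_k$ stays positive.

The iterates will be confined to the set
$$\Omega:=\{z=(\mu,w):\ 0<\mu\le\mu_0,\ w\in\mathcal F,\ \|H(z)\|\le\beta\mu\},$$
which contains $z^0$.

**Lemma 3.3** *Let $M$ be sufficient. From any $z$ with $\mu>0$, Steps 3–5 produce a well-defined next point $z^+$. Moreover:*

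*(i) for each compact set $Q\subset\{\mu>0\}$ there is $\theta\in(0,1)$ such that $\|H(z^+)\|\le\theta\|H(z)\|$ for all $z\in Q$;*

*(ii) if $z\in\Omega$, then $z^+\in\Omega$ and $\mu^+\le\mu$.*

**Proof.** By Proposition 2.1(ii), the direction $\Delta z$ exists and is continuous in $z$. For $\lambda\in[0,1]$, the first coordinate of $z+\lambda\Delta z$ is
$$(1-\lambda)\mu+\lambda\|H(z)\|/\beta>0. \tag{3.3}$$
So the points $z+\lambda\Delta z$ with $z\in Q$ and $\lambda\in[0,1]$ form a compact subset of $\{\mu>0\}$. Also, $\|H(z)\|\ge\mu$ is bounded away from zero on $Q$. Taylor's formula and (3.1) now give $L>0$ such that
$$\|H(z+\lambda\Delta z)\|\le(1-\gamma\lambda+L\lambda^2)\|H(z)\|,\qquad\forall z\in Q,\ \lambda\in[0,1].$$
Hence (3.2) holds whenever $0<\lambda\le\bar\lambda:=\min\{1,(1-\sigma)\gamma/L\}$, and Step 4 selects a step of at least $\delta\bar\lambda$. This proves (i) with $\theta=1-\sigma\gamma\delta\bar\lambda$. The case $Q=\{z\}$ shows that $z^+$ is always defined.

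If $z\in\Omega$, then (3.3) gives $\|H(z)\|/\beta\le\mu^+\le\mu$, so $\|H(z^+)\|\le\|H(z)\|\le\beta\mu^+$. The second block of (3.1) reads $\Delta s=M\Delta x$, so $w^+\in\mathcal F$. □

## 4 Convergence of Algorithm 3.1

Following [10], we call Algorithm 3.1 without Step 2 the *nonstop algorithm*. We treat it first and then restore the test. Both lemmas below concern arbitrary points of $\Omega$.

### 4.1 Global Convergence and Maximal Complementarity of the Nonstop Algorithm

**Lemma 4.1** *Under Assumption 1.1, the set $\Omega$ is bounded, and there are $c_1,c_2>0$ such that every $z\in\Omega$ satisfies*
$$\|\hat w-w\|\le c_1\mu\qquad\text{and}\qquad \hat w_j\ge c_2,\quad\forall j\in\mathcal J. \tag{4.1}$$

**Proof.** Fix $w^*=(x^*,s^*)\in\mathcal S$. For $z\in\Omega$ put
$$d:=x-x^*,\qquad h:=s-s^*=Md,\qquad u:=x^*-g,\qquad v:=s^*-g.$$
Since $\|g\|\le\beta/2$, the vectors $u$ and $v$ are bounded on $\Omega$. By (2.1),
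$$(\hat x_i-x_i^*)(\hat s_i-s_i^*)=(d_i+\mu h_i+\mu v_i)(h_i+\mu d_i+\mu u_i).$$
As $\hat x_i\hat s_i=\mu$ and $x_i^*s_i^*=0$, the left side equals $\mu(1-x_i^*/\hat x_i-s_i^*/\hat s_i)$. The right side equals
$$(1+\mu^2)d_ih_i+\mu\left[d_i^2+(u_i+\mu v_i)d_i+h_i^2+(v_i+\mu u_i)h_i+\mu u_iv_i\right].$$
Dividing by $\mu$ and completing the squares, we obtain the identity
$$\Big(\mu+\frac1\mu\Big)\,d_i(Md)_i+R_i=1+\frac{1+\mu^2}{4}\,(u_i^2+v_i^2), \tag{4.2}$$
where
$$R_i:=\Big(d_i+\frac{u_i+\mu v_i}{2}\Big)^2+\Big(h_i+\frac{v_i+\mu u_i}{2}\Big)^2+\frac{x_i^*}{\hat x_i}+\frac{s_i^*}{\hat s_i}$$
is a sum of four nonnegative terms.

The right side of (4.2) is at most a constant $C$ independent of $i$ and of $z\in\Omega$. Thus $(\mu+1/\mu)\,d_i(Md)_i\le C$ for all $i$. By (1.2), these same quantities are at least $-KC$. Returning to (4.2), we find
$$R_i\le(K+1)C,\qquad\forall i.$$

The two squares in $R_i$ show that $d$ and $h$ are bounded. So $\Omega$ is bounded, and (2.1) gives the first inequality in (4.1). The two quotients show that $\hat w\ge w^*/((K+1)C)$ on $\Omega$. Choosing for each $j\in\mathcal J$ a solution with $w_j^*>0$ gives the second inequality. □

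**Theorem 4.2** *Under Assumption 1.1, the sequence $\{z^k\}$ of the nonstop algorithm is bounded, $\mu_k\downarrow0$, and $H(z^k)\to0$. Every accumulation point of $\{w^k\}$ is a maximally complementary solution.*

**Proof.** By Lemma 3.3(ii), the sequence lies in the bounded set $\Omega$ and $\mu_k$ is nonincreasing. Suppose that $\mu_k\ge\varepsilon>0$ for all $k$. Lemma 3.3(i), applied to the compact set $\Omega\cap\{\mu\ge\varepsilon\}$, gives $\mu_k\le\|H(z^k)\|\le\theta^k\|H(z^0)\|\to0$, a contradiction. Hence $\mu_k\to0$ and $\|H(z^k)\|\le\beta\mu_k\to0$.

An accumulation point of $\{w^k\}$ lies in $\mathcal F$, and by (4.1) it is also an accumulation point of $\{\hat w^k\}$. It is thus a solution by Proposition 2.1(i), and it is positive on $\mathcal J$ by (4.1). □

### 4.2 Identification of the Support and Finite Termination

**Lemma 4.3** *Under Assumption 1.1 there is $\bar\mu>0$, depending only on $M,q,\beta,\mu_0$, with the following property. If $z\in\Omega$ and $\mu\le\bar\mu$, then $\mathcal J(z)=\mathcal J$, and the projection of $w$ onto $\mathcal F(\mathcal J)$ exists and is a solution with support $\mathcal J$.*

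**Proof.** Otherwise there are points $z^\nu\in\Omega$ with $\mu_\nu\to0$, at each of which the conclusion fails. Pass to a subsequence along which $w^\nu$ converges to some $\bar w$, and each of the $2n$ positive ratios $\hat w_j^\nu/\sqrt{\mu_\nu}$ either stays bounded or tends to $+\infty$. Let $\mathcal P$ be the set of indices whose ratio tends to $+\infty$.

The ratios with indices $i$ and $n+i$ have product $1$, so $\mathcal P$ is complementary. By (4.1), we have $\mathcal J\subseteq\mathcal P$ and
$$w_j^\nu/\sqrt{\mu_\nu}\to+\infty\quad(j\in\mathcal P),\qquad\quad w_j^\nu=O(\sqrt{\mu_\nu})\quad(j\notin\mathcal P). \tag{4.3}$$
In particular $\bar w\in\mathcal F(\mathcal P)$, so the projection $\tilde w^\nu$ of $w^\nu$ onto $\mathcal F(\mathcal P)$ exists.

Write the equations $s-Mx=q$ and $w_j=0$ $(j\notin\mathcal P)$ as $Aw=r$, and let $A^\dagger$ be the pseudoinverse of $A$. The residual $Aw^\nu-r$ consists of zeros and the numbers $w^\nu_j$ with $j\notin\mathcal P$. Therefore
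$$w^\nu-\tilde w^\nu=A^\dagger(Aw^\nu-r)=O(\sqrt{\mu_\nu}).$$
By (4.3), for large $\nu$ we have $\tilde w_j^\nu>0$ for all $j\in\mathcal P$. Since $\mathcal P$ is complementary, $\tilde w^\nu$ is a solution with support $\mathcal P$. The definition of $\mathcal J$ then forces $\mathcal P\subseteq\mathcal J$, so $\mathcal P=\mathcal J$.

Finally, for large $\nu$, (4.1) gives $w_j^\nu\ge c_2-c_1\mu_\nu>\mu_\nu^{1/3}$ for $j\in\mathcal J$, while (4.3) gives $w_j^\nu\le\mu_\nu^{1/3}$ for $j\notin\mathcal J$. Thus $\mathcal J(z^\nu)=\mathcal J$. The whole conclusion therefore holds at $z^\nu$, a contradiction. □

We can now prove the main theorem.

**Theorem 4.4** *Let Assumption 1.1 hold, and let $\bar\mu$ be as in Lemma 4.3.*

*(i) Algorithm 3.1 is well defined and its iterates are bounded.*

*(ii) If $\mathcal S\ne\{0\}$, then for every $\eta\in(0,1)$ the algorithm stops at Step 2 after finitely many iterations and returns a solution of $\mathrm{LCP}(M,q)$.*

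*(iii) There is an index $\bar k$, independent of $\eta$, such that a solution returned at iteration $k$ is maximally complementary whenever $k\ge\bar k$ or $\eta\le\bar\mu$.*

*If condition (c) is deleted from Step 2, then all three statements hold without the restriction $\mathcal S\ne\{0\}$.*

**Proof.** With or without (c), the algorithm follows the nonstop sequence until it stops, and that sequence does not depend on $\eta$. So (i) follows from Lemma 3.3 and Theorem 4.2.

Unless it has stopped earlier, the algorithm reaches an iterate with $\mu_k\le\min\{\eta,\bar\mu\}$. There (a) holds. By Lemma 4.3, $\mathcal J(z^k)=\mathcal J$, condition (b) holds, and the projection is positive on $\mathcal J$. Condition (c) then says that $\mathcal J\neq\emptyset$, which is equivalent to $\mathcal S\ne\{0\}$. So the algorithm stops if $\mathcal S\ne\{0\}$ or if (c) is deleted. By Remark 3.2(i), it returns a solution.

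For (iii), let $\bar k$ be the first index of the nonstop sequence with $\mu_{\bar k}\le\bar\mu$. In either of the two cases the algorithm stops with $\mu_k\le\bar\mu$. By Lemma 4.3, the returned solution has support $\mathcal J$. □

## 5 Final Remarks

We have derived the theorem of Sun and Huang from the identity (4.2) and one projection. Three examples show that its qualifications are needed.

First, condition (c) allows only nonzero solutions to be returned. So Algorithm 3.1 never stops when $\mathcal S=\{0\}$, as happens for $n=1$, $M=1$, $q=0$.

Second, an early stop need not be maximally complementary. For $n=2$, $M=0$, $q=0$, $x^0=(1,0)$ and $\mu_0\le\eta$, the algorithm returns $x^0$ at once, although $x=(1,1)$ also solves the problem.

Third, column sufficiency alone does not give Lemma 4.1. The matrix $M=\begin{pmatrix}0&1\\0&1\end{pmatrix}$ is column sufficient. For $q=0$ and $\mu\le\mu_0$, the points with $x_1=x_2=s_1=s_2=\sqrt\mu/(1+\mu)$ satisfy $\Phi=0$ and lie in $\Omega$. At these points $\hat x_1=\sqrt\mu\to0$, although $x=(1,0)$ solves the problem.

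The threshold $\mu^{1/3}$ was used only in the last paragraph of the proof of Lemma 4.3. The same proof covers any threshold $\tau(\mu)$ with $\tau(\mu)\to0$ and $\tau(\mu)/\sqrt\mu\to\infty$ as $\mu\downarrow0$, with $\bar\mu$ then depending on $\tau$ as well.
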